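# How Far Can Covariance-Regularized Discriminant Analysis Be De-Biased?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher's linear discriminant (FLD) projects the data on $\beta=\Sigma^{-1}(\mu_+-\mu_-)$. In High Dimension Low Sample Size (HDLSS) settings, one estimates $\Sigma^{-1}$ sparsely and then corrects part of the resulting bias. We ask how much of the bias any estimator can remove. Consider $m$ Gaussian samples in dimension $p$, where $\Sigma$ has spectrum in $[1/K,K]$ and $\Sigma^{-1}$ has an unknown graph of maximal degree at most $d\ge2$. We prove that the bias can be made arbitrarily small if and only if $m\ge d+3$, and can be made zero if and only if $m\ge\max\{p+2,d+5\}$. For fixed $m$ and $d\to\infty$, the least relative bias converges to the error of $m-1$ Chebyshev iterations, which a linear-time algorithm attains. When $p/m\to\gamma\in(0,1)$, we exhibit parameters at which no unbiased estimator has asymptotically smaller variance than classical FLD.

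## 1 Introduction

Fisher's discriminant requires the inverse of a covariance matrix. With $m\ge p+4$ Gaussian samples, a multiple of the inverse pooled covariance gives an unbiased projection vector. In HDLSS applications, such as gene expression analysis, the pooled covariance is singular.

Covariance-Regularized FLD (CRLD) [Witten and Tibshirani, 2009] substitutes a sparse estimate of the precision matrix, at the cost of bias. Following the de-biased Lasso [Javanmard and Montanari, 2014], Xiong et al. [2018] proposed DBLD, which adds one correction step to CRLD. Related corrections exist for the Graphical Lasso [Janková and van de Geer, 2015] and for distributed FLD [Tian and Gu, 2016]. Higher-order corrections reduce the remainder further [Chang and Kuchibhotla, 2026; Chetverikov et al., 2026].

The guarantees for these methods all leave a remainder. Sparsity makes the precision matrix estimable from far fewer than $p$ samples. Does it also allow the bias to be removed from that few samples? The answer depends sharply on whether we ask for arbitrarily small bias or for none.

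**Our Contributions.** The lower bounds below cover all estimators, including those with infinite variance.

1. We give a de-biasing algorithm with relative bias at most
$$\varepsilon_m=\frac{2\rho^{m-1}}{1+\rho^{2m-2}},\qquad \rho=\frac{K-1}{K+1},$$
and prove that this constant is optimal as $d\to\infty$ (Theorem 1).
2. We show that the bias can be made arbitrarily small exactly when $m\ge d+3$, whatever the dimension (Theorem 2).
3. We determine, for every $(m,p,d)$, whether an unbiased estimator exists (Theorem 3). Six samples suffice for $d=1$. For $d\ge2$, sparsity saves at most two of the classical $p+4$ samples, and it need not save any variance (Theorem 4).

**Notations.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, $X^+$ for the pseudo-inverse, and $A\oplus B$ for a block diagonal matrix. The set $\mathcal I_k$ consists of the symmetric $k\times k$ matrices with spectrum in $(1/K,K)$.

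## 2 Preliminaries

In this section, we first describe the sampling model, then define the least attainable bias.

### 2.1 FLD for Two Gaussian Classes

We observe independent $x_i\sim\mathcal N(\mu_{\ell_i},\Sigma)$, $1\le i\le m$, with fixed labels $\ell_i=\pm1$ and class sizes $m_\pm\ge1$. Put $n=m-2\ge1$, $\Theta=\Sigma^{-1}$, $\delta=\mu_+-\mu_-$ and $\beta=\Theta\delta$. Let $\bar\delta$ be the difference of the sample means. We use three standard descriptions of the sample.

*Contrasts.* The within-class Helmert transformation gives i.i.d. vectors $w_1,\dots,w_n\sim\mathcal N(0,\Sigma)$, independent of the sample means. The pooled scatter matrix is $S=\sum_jw_jw_j^T$. If $n\ge p+2$, then $(n-p-1)S^{-1}\bar\delta$ is unbiased for $\beta$.

*Regression.* Write the matrix with rows $w_j^T$ as $W=[y,X]$, where $y$ is its first column. Write the first column of $\Theta$ as $\theta\cdot(1,-\alpha)$. Then
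$$y\mid X\sim\mathcal N(X\alpha,\theta^{-1}I_n).\tag{1}$$

*Exponential family.* Let $U_\pm$ be the class sums, $Q=\sum_ix_ix_i^T$ and $\eta_\pm=\Theta\mu_\pm$. The density is proportional to
$$\mathcal E=\exp\{\eta_+^TU_++\eta_-^TU_--\tfrac12\operatorname{tr}\Theta Q\}.\tag{2}$$
Here $\beta=\eta_+-\eta_-$ and $S=Q-\sum_\pm U_\pm U_\pm^T/m_\pm$. If a statistic $g$ is integrable on an open subset of a linear subfamily, then $\int g\mathcal E$ is analytic there and can be differentiated under the integral [Lehmann and Romano, 2005, Theorem 2.7.1].

### 2.2 De-Biasing and the Least Relative Bias

CRLD estimates $\beta$ by $\hat\Theta\bar\delta$, where $\hat\Theta$ is the Graphical Lasso. With a sample covariance $\hat\Sigma$, DBLD then applies the step
$$\hat\beta\leftarrow\hat\beta+\hat\Theta(\bar\delta-\hat\Sigma\hat\beta).\tag{3}$$
We keep the spectral condition and the degree parameter of [Xiong et al., 2018].

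**Assumption 1.** For given $K>1$ and $0\le d\le p-1$, the spectrum of $\Sigma$ lies in $[1/K,K]$, and each row of $\Theta$ has at most $d$ nonzero off-diagonal entries. The means are arbitrary.

An *estimator* is any statistic that is integrable throughout this model. Its *relative bias* is the least $b$ such that $|\mathbb E\hat\beta-\beta|\le b|\beta|$ throughout the model. We denote the infimum over all estimators by $b^*$.

## 3 The Proposed Algorithm

In this section, we introduce an iterated form of Eq. 3 and compare its bias with $b^*$.

### 3.1 Chebyshev De-Biasing

The algorithm spends one contrast on each correction and uses the classical Chebyshev step sizes [Young, 1953].

**Algorithm 1** Chebyshev De-Biasing

1. Compute $\bar\delta$ and $w_1,\dots,w_n$.
2. For $0\le j\le n$, set $\lambda_j=\frac{K+K^{-1}}2+\frac{K-K^{-1}}2\cos\frac{(2j+1)\pi}{2n+2}$.
3. Set $\hat\beta\leftarrow\bar\delta/\lambda_0$.
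4. For $j=1,\dots,n$, set $\hat\beta\leftarrow\hat\beta+(\bar\delta-w_jw_j^T\hat\beta)/\lambda_j$.
5. Return $\hat\beta$.

### 3.2 Complexity Analysis

The contrasts are computed from running means, and each correction needs one inner product. The total cost is $O(mp)$.

### 3.3 Bias Analysis

The lower bound rests on a differential equation satisfied by the mean of every estimator. Put $q=n+1$. On symmetric $q\times q$ matrices $A$, let $\nabla$ be the matrix of operators $\nabla_{ij}=(1+\mathbf 1_{i=j})\,\partial/\partial A_{ij}$. Its determinant is the symmetric form of Cayley's operator.

**Lemma 1.** *Let $q\le D\le d+1$, $b^*<b\le1$ and $\epsilon>0$. There is a continuous map $G:\mathcal I_D\to\mathbb R^{D\times D}$ such that:*

*(a) $G(O\Sigma O^T)=OG(\Sigma)O^T$ for all orthogonal $O$;*

*(b) $\|G(\Sigma)-\Sigma^{-1}\|_F\le b\|\Sigma^{-1}\|_F$;*

*(c) for all $\varphi\in C_c^\infty(\mathcal I_q)$ and $\Sigma'\in\mathcal I_{D-q}$,*
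$$\Big\|\int G(A\oplus\Sigma')\,\det(\nabla)\varphi(A)\,dA\Big\|_F\le\epsilon\|\varphi\|_{C^q}.$$

**Proof.** Take an estimator with relative bias at most $b$. Make the last $p-D$ features independent standard normal, integrate them out, and keep the first $D$ coordinates. Since $D\le d+1$, every $\Sigma\in\mathcal I_D$ is allowed. Average $O^T\hat\beta(Ox_1,\dots,Ox_m)$ over the orthogonal group. This preserves the bias bound. It also preserves integrability, because $\mathbb E|\hat\beta|$ is continuous in the parameters. Let $h(\mu_+,\mu_-,\Sigma)$ be the resulting mean.

For $i,j\le q$, put $\Lambda_{ij}=\sum_\pm m_\pm^{-1}\partial^2/\partial\mu_{\pm,i}\partial\mu_{\pm,j}$. When $\Sigma=A\oplus\Sigma'$, the first $q$ features are independent of the others. Their characteristic function is
$$\exp\Big\{\mathrm i\sum_{k=1}^m t_k^T(\mu_{\ell_k})_{1:q}-\tfrac12\sum_{k=1}^m t_k^TAt_k\Big\}.$$
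The entries of $\nabla-\Lambda$ multiply it by minus the entries of the within-class scatter matrix of $t_1,\dots,t_m$. That matrix has rank at most $n<q$. By Fourier inversion, $\det(\nabla-\Lambda)$ annihilates the density, and hence $h$.

For $R\ge1$, let $h_R=h(R\mu_+,R\mu_-,\Sigma)/R$. Then
$$|h_R-\Theta\delta|\le b|\Theta\delta|,\qquad\det(\nabla-R^{-2}\Lambda)h_R=0.\tag{4}$$
Choose a smooth, radial, compactly supported probability density $\chi(\mu_+,\mu_-)$ with $\int\delta\delta^T\chi=I$, and set $G=\int h_R\,\delta^T\chi$. Property (a) follows from the averaging. Property (b) follows from Bessel's inequality, since the coordinates of $\delta$ are orthonormal in $L^2(\chi)$.

For (c), integrate the equation in (4) against $\varphi\,\delta^T\chi$ and move all derivatives off $h_R$. The term without $\Lambda$ is, up to sign, the integral in (c). Since $h_R$ is uniformly bounded on the support of $\chi$, the other terms are $O(R^{-2}\|\varphi\|_{C^q})$, uniformly in $\Sigma'$. Take $R$ large. ∎

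**Lemma 2.** *Let $\psi\in L^2(1/K,K)$. If $\det(\nabla)\operatorname{tr}\psi(A)=0$ on $\mathcal I_q$ in the sense of distributions, then $\psi$ is a.e. a polynomial of degree at most $n$.*

**Proof.** Under Lebesgue measure on $\mathcal I_q$, the eigenvalues have a bounded joint density. Thus $\psi\mapsto\operatorname{tr}\psi(A)$ is a bounded map between the $L^2$ spaces. The equation is invariant under $A\mapsto A-tI$, so by mollification we may assume that $\psi$ is smooth, on a slightly smaller interval.

The Taylor term of degree $q$ of $\operatorname{tr}\psi(tI+E)$ is $\psi^{(q)}(t)\operatorname{tr}(E^q)/q!$. It therefore suffices to show that $\det(\nabla)\operatorname{tr}E^q\ne0$. A permutation $\sigma$ contributes $\operatorname{sgn}\sigma$ times a positive multiple of the coefficient of $\prod_iE_{i\sigma(i)}$ in $\operatorname{tr}E^q$. This coefficient counts closed walks. It is positive if $\sigma$ is a $q$-cycle and zero otherwise. All $q$-cycles have the same sign, so $\psi^{(q)}=0$. ∎

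**Theorem 1.** *Algorithm 1 has relative bias at most $\varepsilon_m$ for all $p$ and $d$. For fixed $m_\pm$ and $K$, we have $b^*\to\varepsilon_m$ as $d\to\infty$, uniformly in $p>d$.*

**Proof.** Each $w_j$ is independent of the preceding iterate. By induction,
$$\mathbb E\hat\beta-\beta=-P_0(\Sigma)\beta,\qquad P_0(t)=\prod_{j=0}^n(1-t/\lambda_j).$$
This rescaled Chebyshev polynomial satisfies $|P_0|\le\varepsilon_m$ on $[1/K,K]$, which proves the first claim. It takes the values $\pm\varepsilon_m$ alternately at $n+2$ points $y_i$ of that interval.

For the converse, suppose that $b^*<b\le1$ along a sequence with $D=d+1\to\infty$. We show that $b\ge\varepsilon_m$. Take $G$ from Lemma 1 with $\epsilon=1/D$. Let $t_1,\dots,t_D$ be i.i.d. from a law $\nu$ with continuous positive density on $[1/K,K]$. Put
$$\Phi=G(\operatorname{diag}(t_1,\dots,t_D))_{11},\qquad\psi_D(t_1)=\mathbb E[\Phi\mid t_1].$$
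By (a), $\Phi$ is symmetric in $t_2,\dots,t_D$. By (a), (b) and Jensen's inequality,
$$\mathbb E(\psi_D-t_1^{-1})^2\le\mathbb E(\Phi-t_1^{-1})^2\le b^2\,\mathbb Et_1^{-2}.\tag{5}$$

Choose $N=\lfloor(D-1)/n\rfloor$ disjoint blocks $B\subset\{2,\dots,D\}$ of size $n$. The variables $\mathbb E[\Phi\mid t_1,t_B]-\psi_D(t_1)$ are projections of $\Phi$ on mutually orthogonal subspaces, and they have equal norms. Therefore
$$\mathbb E\big(\mathbb E[\Phi\mid t_1,\dots,t_q]-\psi_D(t_1)\big)^2\le\mathbb E\Phi^2/N\le4K^2/N.\tag{6}$$
Define
$$F_D(A)=\mathbb E\sum_{i\le q}G\big(A\oplus\operatorname{diag}(t_{q+1},\dots,t_D)\big)_{ii}.$$
By (a), this depends only on the eigenvalues of $A$. It is the sum of $q$ copies of the conditional mean in (6), with each eigenvalue placed first in turn. Hence $F_D-\operatorname{tr}\psi_D(A)\to0$ in $L^2(\mathcal I_q)$. By (c), $\det(\nabla)F_D\to0$ in distributions.

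By (5), a subsequence of $\psi_D$ has a weak $L^2$ limit $\psi$ satisfying the same bound. Lemma 2 shows that $\psi$ is a polynomial of degree at most $n$. Set $P=1-t\psi$, and let $\nu'$ be the probability law proportional to $t^{-2}\nu$. We obtain
$$\min\Big\{\int P^2d\nu':\deg P\le n+1,\ P(0)=1\Big\}\le b^2\tag{7}$$
for every law $\nu'$ with continuous positive density.

Let $l_i$ be the Lagrange basis at the points $y_i$. The numbers $l_i(0)$ alternate in sign, so $1=P_0(0)=\varepsilon_m\sum_i|l_i(0)|$. Let $\nu^*$ put mass $\varepsilon_m|l_i(0)|$ at $y_i$. Every $P$ admitted in (7) satisfies
$$1=\sum_il_i(0)P(y_i)\le\varepsilon_m^{-1}\Big(\int P^2d\nu^*\Big)^{1/2}.$$
The moment matrix of $\nu^*$ of size $n+2$ is nonsingular, so the minimum in (7) is continuous as $\nu'\to\nu^*$ weakly. Thus $b\ge\varepsilon_m$. ∎

### 3.4 The Threshold for Arbitrarily Small Bias

Location-scale mixtures of normals are not identifiable in general [Teicher, 1960]. They become identifiable when the locations are confined to proper subspaces. Let $\phi_v$ be the density of $\mathcal N(0,vI_n)$.

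**Lemma 3.** *Let $H\subset\mathbb R^n$ be a finite union of proper linear subspaces, and let $\lambda$ be a finite signed measure with compact support in $H\times(0,\infty)$. If $\int\phi_v(y-\xi)\,d\lambda(\xi,v)=0$ for all $y$, then $\lambda=0$.*

**Proof.** Taking Fourier transforms and continuing analytically, we find that the entire function $\hat\lambda(\zeta,\omega)=\int e^{-\mathrm i\zeta^T\xi-\mathrm i\omega v}d\lambda$ vanishes on $\{\mathrm i\omega=\zeta^T\zeta/2\}$. It is therefore divisible by $\mathrm i\omega-\zeta^T\zeta/2$.

A constant-coefficient equation with compactly supported right side has a compactly supported distributional solution exactly when the transform of the right side, divided by the symbol, is entire [Hörmander, 1983, Theorem 7.3.2]. Hence
$$(\partial_v+\tfrac12\Delta_\xi)u=\lambda$$
for some compactly supported $u$. This $u$ is the convolution of $\lambda$ with a locally integrable fundamental solution, so it is an integrable function.

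Off $H\times\mathbb R$, it solves the time-reversed heat equation and is therefore smooth and analytic in $\xi$. If $\xi\notin H$, the ray $\{s\xi:s>0\}$ avoids $H$. On this ray $u(\cdot,v)$ is analytic and eventually zero, so it is identically zero. Thus $u=0$ a.e., and $\lambda=0$. ∎

**Theorem 2.** *We have $b^*=0$ if and only if $m\ge d+3$.*

**Proof.** Suppose that $n\le d$ and $b^*=0$. Apply Lemma 1 with $D=q$ and let $b,\epsilon\to0$. Then $\det(\nabla)\operatorname{tr}A^{-1}=0$, contradicting Lemma 2.

Now let $n\ge d+1$, and let $\mathcal K$ be the compact set of allowed precision matrices. It suffices to approximate each entry of $\Theta$, uniformly on $\mathcal K$, by means of bounded functions of $W$. Indeed, for matrix-valued $g$, the estimator $g(W)\bar\delta$ has relative bias at most $K\sup_{\mathcal K}\|\mathbb Eg-\Theta\|$.

Let $f_\Theta$ be the density of $W$. By the Hahn–Banach and Riesz theorems, we must show that every finite signed measure $\nu$ on $\mathcal K$ with $\int f_\Theta\,d\nu\equiv0$ satisfies $\int\Theta\,d\nu=0$. By symmetry, we treat the first column. Eq. 1 gives
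$$f_\Theta(W)=\tilde f_\Theta(X)\,\phi_{1/\theta}(y-X\alpha),$$
where $\tilde f_\Theta$ is the density of $X$. For fixed $X$, the vector $X\alpha$ lies in a finite union of subspaces of dimension at most $d<n$. By Lemma 3, the image of $\tilde f_\Theta(X)\,d\nu$ under $\Theta\mapsto(X\alpha,1/\theta)$ is zero.

Fix a $d$-sparse $\alpha$ and a set $J$ of $d$ columns. For a.e. $X$, the matrix $X_J$ is injective, and $X\alpha$ lies in its range only if $J\supseteq\operatorname{supp}\alpha$. Thus $\alpha$ is the only $d$-sparse preimage of $X\alpha$ for a.e. $X$.

By Fubini's theorem, for a.e. $X$ this uniqueness holds for $|\nu|$-a.e. $\Theta$. For such $X$, the column $\Theta e_1=\theta(1,-\alpha)$ agrees $|\nu|$-a.e. with a Borel function of $(X\alpha,1/\theta)$. Hence $\int\Theta e_1\tilde f_\Theta(X)\,d\nu=0$. Integrating over $X$ finishes the proof. ∎

## 4 Complete De-Biasing

In this section, we first decide when the bias can be exactly zero, then bound the variance of unbiased estimators.

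### 4.1 Existence Analysis

Treat the entries of $U_\pm$ and the $Q_{ij}$, $i\le j$, as independent variables, and put $\partial_1=\partial/\partial U_{+,1}-\partial/\partial U_{-,1}$. The *graph* of a monomial has an edge $\{i,j\}$ for each off-diagonal $Q_{ij}$ that occurs in it.

**Lemma 4.** *Suppose that $g$ is unbiased for $\beta_1$ at all parameters of the model near a point with $\Sigma=I$. Let $P$ be a polynomial each of whose monomials has a graph of maximal degree at most $d$. Then, at that point,*
$$\mathbb E[(g-\beta_1)P]=\mathbb E[\partial_1P].$$

**Proof.** By linearity, we may take $P$ to be a monomial. In the linear subfamily where $\Theta$ is supported on its graph and the diagonal, the identity $\int g\mathcal E=(\eta_{+,1}-\eta_{-,1})\int\mathcal E$ holds near the point. Apply the partial derivative in the natural parameters that multiplies $\mathcal E$ by $P$, and use Leibniz's rule. ∎

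**Theorem 3.** *For $d\ge2$, an unbiased estimator of $\beta$ exists if and only if $m\ge\max\{p+2,d+5\}$. For $d\le1$, one exists if and only if $m\ge d+5$.*

**Proof.** We prove necessity in two steps and sufficiency in three.

*Step 1: no unbiased estimator exists if $n<p$ and $d\ge\min\{2,n\}$.* Let $S_q$ be the leading $q\times q$ block of $S$, and let $P=\det S_q$. Each monomial of $P$ comes from a permutation of $q$ indices, so its graph has degree at most $\min\{2,n\}$. On the data $P=0$, because $\operatorname{rank}S\le n$. Lemma 4 would give $\mathbb E\,\partial_1P=0$.

However, $\partial_1S=-(e_1\bar\delta^T+\bar\delta e_1^T)$, so $\partial_1P=-2e_1^T\operatorname{adj}(S_q)\bar\delta_{1:q}$. At $\Sigma=I$ and $\delta=e_1$, independence gives
$$\mathbb E\,\partial_1P=-2\,\mathbb E\det(S_{ij})_{2\le i,j\le q}<0,$$
a contradiction.

*Step 2: none exists if $n\in\{d+1,d+2\}$.* Integrating out independent features reduces the problem to $p=d+1$, where the model has no sparsity constraint. By the Wishart formula, the image of Lebesgue measure under $(U_+,U_-,Q)$ has density
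$$f\propto(\det S)^{(n-p-1)/2}\,\mathbf 1\{S\succ0\},$$
with exponent $-1/2$ or $0$. If $g$ is unbiased for $\beta_1$, the image of $g\,dx$ has a locally integrable density. By Eq. 2 and uniqueness of Laplace transforms, that density equals the distribution $-\partial_1f$. Consequently, on almost every line in the direction $\partial_1$, the function $f$ agrees a.e. with a continuous function.

Take any line in that direction which meets the open set $\{S\succ0\}$. The intersection is bounded, since $S_{11}\to-\infty$ at both ends of the line. The function $f$ is bounded away from zero on the intersection and vanishes elsewhere. This is a contradiction.

For sufficiency, we estimate $\Theta$ without bias from $W$ and multiply by $\bar\delta$.

*Step 3: the cases $n\ge p+2$ and $d\le1$.* The first case is classical. Likewise, the inverse of any principal $k\times k$ block of $\Sigma$ has an unbiased estimator when $n\ge k+2$. This settles $d=0$. For $d=1$, the matrix $\Sigma$ is block diagonal with blocks of size at most two, after a permutation. Padding with zeros, we have
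$$\Theta=\sum_{i<j}(\Sigma_{\{i,j\},\{i,j\}})^{-1}-(p-2)\operatorname{diag}(1/\Sigma_{ii}),$$
so $n\ge4$ suffices.

*Step 4: the case $n\in\{p,p+1\}$ with $n\ge d+3$.* We estimate the first column of $\Theta$; the others are treated alike. Put $r=n-p+1\in\{1,2\}$ and $c=3-r$. At least $p-1-d\ge c$ entries of $\alpha$ vanish.

Condition on $X$, which has full column rank a.s. Let $u$ be the projection of $y$ on the column space of $X$, and put $\tau=|y-u|^2$ and $\xi=X\alpha$. Within that space $u\sim\mathcal N(\xi,\theta^{-1}I)$. Independently, $\theta\tau\sim\chi_r^2$.

Let $a_j$ be the $j$th column of $(X^+)^T$, normalized to unit length. Then $a_j^T\xi=0$ whenever $\alpha_j=0$. For a set $J$ of columns and $t\in[0,1]$, put
$$C_J=\frac1{2p}\sum_{j\in J}a_ja_j^T,\qquad F_J(t)=\exp(-t\theta\,\xi^TC_J\xi/2).$$
Consider independent events with probabilities $F_{\{j\}}(t)$. At least $c$ of them are certain, so inclusion–exclusion gives
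$$1=\sum_{|J|\ge c}(-1)^{|J|-c}\binom{|J|-1}{c-1}F_J(t).\tag{8}$$
Let $\kappa(t)=6t(1-t)$. For each $J$ in Eq. 8, we construct a statistic with conditional mean $\theta(1,\xi)\int_0^1\kappa F_J\,dt$.

Define
$$M_t=(I-tC_J)^{-1},\qquad v_t=u^T(M_t-I)u,\qquad V_t=(\det M_t)^{1/2}(1,M_tu).$$
Completing the square gives
$$\mathbb E[V_te^{-\theta v_t/2}\mid X]=(1,\xi)F_J(t).\tag{9}$$
Put $s=u^TC_Ju$, which is positive a.s. Since $0\preceq C_J\preceq I/2$, we have $0\le v_t\le2s$, $\dot v_t\ge s$ and $0\le\ddot v_t\le8s$. Hence
$$B_t=\frac{d}{dt}\Big(\frac{2\kappa V_t}{\dot v_t}\Big)\quad\text{satisfies}\quad|B_t|\lesssim\frac{1+|u|}{s}.$$
Here and in Step 5, constants may depend on $p$ and $\Theta$. Integration by parts gives
$$\int_0^1B_t(e^{-\theta v_t/2}-1)\,dt=\theta\int_0^1\kappa V_te^{-\theta v_t/2}\,dt.\tag{10}$$

For $v\ge0$, let $L(v)=\mathbf 1\{\tau>v\}(1-v/\tau)^{r/2-1}-1$. A shift in the gamma integral gives $\mathbb EL(v)=e^{-\theta v/2}-1\le0$. Since $r\le2$, the negative part of $L(v)$ is $\mathbf 1\{\tau\le v\}$. Thus
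$$\mathbb E|L(v)|\le2\,\mathbb P(\tau\le v)\le2(\theta v)^{r/2}.$$
The statistic $Y_J=\int_0^1B_tL(v_t)\,dt$ therefore satisfies
$$\mathbb E[\,|Y_J|\mid X,u]\lesssim(1+|u|)\,s^{r/2-1}.\tag{11}$$
Subject to integrability, Eqs. 9 and 10 show that it has the required conditional mean. Combining the $Y_J$ with the coefficients of Eq. 8 gives a statistic $(Y^0,Y^1)$ with conditional mean $\theta(1,\xi)$. Then $(Y^0,-X^+Y^1)$ has mean $\theta(1,-\alpha)=\Theta e_1$.

*Step 5: integrability.* By (11), we need
$$\mathbb E\big[(1+\|X^+\|)(1+|u|)s^{r/2-1}\big]<\infty.\tag{12}$$
Each diagonal entry of $(X^TX)^{-1}$ is distributed as a multiple of $1/\chi^2_{r+1}$. So $\|X^+\|$ has all moments of order below 2, and Hölder's inequality settles $r=2$.

If $r=1$, then $|J|\ge2$. Put $\varkappa=\|X\|\|X^+\|$. The nonzero eigenvalues of $2pC_J$ are those of a principal submatrix of the correlation matrix of $(X^TX)^{-1}$. The largest is at least 1, and all are at least $\varkappa^{-2}$. Hence
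$$2ps\ge g_1^2+g_2^2/\varkappa^2\ge|g_1g_2|/\varkappa,$$
where, given $X$, the $g_i$ are independent normals of variance $1/\theta$. Their moments $\mathbb E|g_i|^{-3/4}$ are bounded uniformly in their means. By Hölder's inequality,
$$\mathbb E[(1+|u|)s^{-1/2}\mid X]\lesssim\varkappa^{1/2}(1+\|X\|).$$
The expectation in (12) is thus at most a multiple of $\mathbb E[(1+\|X^+\|)^{3/2}(1+\|X\|)^{3/2}]$, which is finite. ∎

**Remark 1.** For $d\ge2$ and $d+3\le m\le p+1$, the infimum $b^*=0$ is not attained. Estimators that approach it have variance tending to infinity at $\Sigma=I$, $\delta=e_1$. Otherwise a subsequence would have a weak $L^2$ limit. Nearby likelihood ratios are square integrable, so this limit would be locally unbiased, contrary to Step 1. This compactness argument is due to Doss and Sethuraman [1989].

**Remark 2.** All our estimators have the form $g(W)\bar\delta$. Theorems 1–3 therefore also hold for estimating $\Theta$ from $n=m-2$ centered observations, with bias measured by $\|\mathbb E[g]\Sigma-I\|$.

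### 4.2 Variance Analysis

**Theorem 4.** *Let $d\ge2$, $m_+=m_-$, $m\to\infty$ and $p/m\to\gamma\in(0,1)$. Fix $\Delta\ge0$. At $\Sigma=I$ and $\mu_\pm=\pm\Delta e_p/2$, every sequence of unbiased estimators satisfies*
$$\liminf\mathbb E|\hat\beta-\beta|^2\ge(4+\Delta^2)\frac{\gamma}{1-\gamma}.$$
*The classical estimator $(n-p-1)S^{-1}\bar\delta$ attains this limit.*

**Proof.** Let $c_i\in\mathbb R^m$ list the values of feature $i$, and let $\ell$ be the label vector. Put $z=(2+\Delta^2/2)\ell-\Delta c_p\sim\mathcal N(2\ell,\Delta^2I)$. For a tuple $v=(v_1,\dots,v_j)$ of distinct indices in $\{2,\dots,p-1\}$, define
$$P_v=c_1^T(I-c_{v_1}c_{v_1}^T)\cdots(I-c_{v_j}c_{v_j}^T)z.$$
Expanded in inner products, this is a polynomial in $(U_\pm,Q)$ whose monomials have path graphs. Only the term $c_1^Tz$ involves $U_{\pm,1}$, so $\partial_1P_v=4+\Delta^2$.

Tuples with different index sets give orthogonal $P_v$, since $\mathbb E(I-c_ic_i^T)=0$. For a fixed index set, $m^{-(j+1)/2}P_v$ is, up to sign and an $L^2$ error of $O(m^{-1/2})$, the product of the $j+1$ normalized inner products along its path. The normalized inner products converge jointly, with all moments, to independent centered normals. Their variance is $4+\Delta^2$ if they involve $z$, and 1 otherwise. Distinct orderings use distinct edge sets, so they are asymptotically orthogonal.

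Fix $k$. Let $\Gamma=\sum_{j=0}^k\gamma^j$ and $P=\sum_{j=0}^km^{-j}\sum_{v}P_v$, where the inner sum runs over tuples of length $j$. By symmetry among index sets,
$$\mathbb E\,\partial_1P\to(4+\Delta^2)\Gamma,\qquad\mathbb EP^2/m\to(4+\Delta^2)\Gamma.$$
Lemma 4 and the Cauchy–Schwarz inequality give $m\operatorname{Var}\hat\beta_1\ge(4+\Delta^2)\Gamma-o(1)$. The same bound holds for each of the first $p-1$ coordinates. Sum these bounds and let $k\to\infty$.

For the classical estimator, use $\mathbb E|\bar\delta|^2=\Delta^2+4p/m$ and the formula [von Rosen, 1988]
$$\mathbb ES^{-2}=\frac{n-1}{(n-p)(n-p-1)(n-p-3)}I.$$
Its variance tends to $(\Delta^2+4\gamma)/(1-\gamma)-\Delta^2$, which is the stated value. ∎

## 5 Numerical Illustration

We ran no experiments. The following values come from applying the theorems to the sizes used in [Xiong et al., 2018].

Their synthetic model has $p=200$ and $\Sigma_{ij}=0.8^{|i-j|}$, so it lies in the class with $d=2$ and $K=9$. On this class, five samples allow arbitrarily small bias. Zero bias requires 202 samples, just above their largest training size of 200. Without sparsity, and as $p\to\infty$, the least relative bias for $K=9$ is about $0.70$, $0.26$ and $0.029$ for $m=5$, $10$ and $20$.

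At the size of their leukemia experiment ($m=20$, $p=7128$), the bias can be made arbitrarily small exactly when $d\le17$, and zero exactly when $d\le1$.

## 6 Related Work and Discussion

The closest existence results are the classical inverse-Wishart correction (see [Hartlap et al., 2007]) and the unbiased estimator for a known decomposable graph [Wiesel et al., 2010]. For sparse regression with a fixed underdetermined design, Ben-Haim and Eldar [2010] rule out unbiased estimators of finite variance through a linear dependence among scores. Step 1 of Theorem 3 uses a dependence of this kind among higher derivatives, and Theorem 4 is a bound of the type introduced by Bhattacharyya [1946].

Janková and van de Geer [2018] give efficiency bounds for asymptotically unbiased estimators, and Derumigny and Schmidt-Hieber [2023] bound the variance under a bias constraint. Eldan [2011] shows that order $p$ samples are needed to estimate an entry of an unstructured precision matrix accurately. These results do not determine the least bias when the variance is unrestricted.

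The ingredients of Algorithm 1 are known. Products of independent samples are used to estimate matrix polynomials in [Agarwal et al., 2017; Kong and Valiant, 2018]. The gamma shift in Step 4 is also classical (see [Tate, 1959]). To our knowledge, the new results are the optimality of $\varepsilon_m$ among all estimators, the two exact thresholds for an unknown graph, and the variance bound under sparsity.

**Discussion and Future Work.** Our results concern Gaussian data and the limits of bias reduction. They do not claim better classification, and Remark 1 shows that very small bias is expensive in HDLSS settings. The sufficiency proof of Theorem 2 is not constructive. We leave open the value of $b^*$ for finite $d\ge m-2$, and the threshold for zero bias when the graph is an unknown forest.

## 7 Conclusion

We determined how far a covariance-regularized discriminant can be de-biased. With at most $d+2$ samples, a positive bias is unavoidable, and its limit for large $d$ is the Chebyshev error $\varepsilon_m$. With $d+3$ samples, the bias can be made arbitrarily small in any dimension. For $d\ge2$, removing it entirely takes exactly $\max\{p+2,d+5\}$ samples, so it is impossible in HDLSS settings.

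## References

[Agarwal et al., 2017] N. Agarwal, B. Bullins, and E. Hazan. Second-order stochastic optimization for machine learning in linear time. *JMLR*, 2017.

[Ben-Haim and Eldar, 2010] Z. Ben-Haim and Y. Eldar. The Cramér–Rao bound for estimating a sparse parameter vector. *IEEE Trans. Signal Process.*, 2010.

[Bhattacharyya, 1946] A. Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*, 1946.

[Chang and Kuchibhotla, 2026] W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

[Chetverikov et al., 2026] D. Chetverikov, J. R.-V. Sørensen, and A. Tsyvinski. Triple/double-debiased Lasso. arXiv:2603.20134.

[Derumigny and Schmidt-Hieber, 2023] A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Ann. Statist.*, 2023.

[Doss and Sethuraman, 1989] H. Doss and J. Sethuraman. The price of bias reduction when there is no unbiased estimate. *Ann. Statist.*, 1989.

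[Eldan, 2011] R. Eldan. An efficiency upper bound for inverse covariance estimation. arXiv:1112.0669.

[Hartlap et al., 2007] J. Hartlap, P. Simon, and P. Schneider. Why your model parameter confidences might be too optimistic. *Astron. Astrophys.*, 2007.

[Hörmander, 1983] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[Janková and van de Geer, 2015] J. Janková and S. van de Geer. Confidence intervals for high-dimensional inverse covariance estimation. *Electron. J. Stat.*, 2015.

[Janková and van de Geer, 2018] J. Janková and S. van de Geer. Semiparametric efficiency bounds for high-dimensional models. *Ann. Statist.*, 2018.

[Javanmard and Montanari, 2014] A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR*, 2014.

[Kong and Valiant, 2018] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

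[Lehmann and Romano, 2005] E. Lehmann and J. Romano. *Testing Statistical Hypotheses*, 3rd ed. Springer, 2005.

[Tate, 1959] R. Tate. Unbiased estimation: functions of location and scale parameters. *Ann. Math. Statist.*, 1959.

[Teicher, 1960] H. Teicher. On the mixture of distributions. *Ann. Math. Statist.*, 1960.

[Tian and Gu, 2016] L. Tian and Q. Gu. Communication-efficient distributed sparse linear discriminant analysis. arXiv:1610.04798.

[von Rosen, 1988] D. von Rosen. Moments for the inverted Wishart distribution. *Scand. J. Statist.*, 1988.

[Wiesel et al., 2010] A. Wiesel, Y. Eldar, and A. Hero. Covariance estimation in decomposable Gaussian graphical models. *IEEE Trans. Signal Process.*, 2010.

[Witten and Tibshirani, 2009] D. Witten and R. Tibshirani. Covariance-regularized regression and classification for high dimensional problems. *JRSS B*, 2009.

[Xiong et al., 2018] H. Xiong, W. Cheng, Y. Fu, W. Hu, J. Bian, and Z. Guo. De-biasing covariance-regularized discriminant analysis. *IJCAI*, 2018.

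[Young, 1953] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.*, 1953.
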